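\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{dsfont,stmaryrd}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\iv}[2]{\llbracket #1; #2 \rrbracket}
\newcommand{\Nd}[1]{#1\text{-N-dim}\left(\rho_{\G}\right)}
\newcommand{\DSd}[1]{#1\text{-DS-dim}\left(\rho_{\G}\right)}

\title{The Margin Natarajan Dimension Characterizes the Learnability\\
of Convex Classes of Multi-category Classifiers}
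\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk bounds based on the margin Natarajan dimension deteriorate when the
number $C$ of categories grows. For general classes this cannot be avoided,
since a class of Natarajan dimension one can be arbitrarily hard to learn.
This article shows that the obstruction disappears as soon as the class of score
functions is convex and bounded. No norm, kernel or parametrization is assumed.
Let $M$ bound the scores and let $d$ be the margin Natarajan dimension at scale
$\eps$. There are two main results.
\begin{enumerate}
\item Suppose that $\gamma/(2\eps)$ lies strictly between two positive integers
$k$ and $k+1$. Given $m$ examples separable with margin $\gamma$, the worst-case
minimax probability of error is $\min\{1,(M/\gamma)^{1/k}d/m\}$, up to factors
depending only on $\gamma/\eps$. The upper bound does not involve $C$, and no
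such bound exists for $\eps>\gamma/2$.
\item Convex classes are agnostically learnable for all the nonincreasing
Lipschitz margin losses, uniformly in $C$, if and only if their margin Natarajan
dimensions are bounded at every scale.
\end{enumerate}
Both results hold in situations where uniform convergence fails. The proofs rest
on linear programming duality.
\end{abstract}

\section{Introduction}

A central question about margin multi-category classifiers is how their
performance depends on the sample size $m$, the margin parameter $\gamma$ and
the number $C$ of categories. For two categories, the fat-shattering dimension
supplies the answer \citep{ABCH97,BarLon98}. Its multi-class extensions are the
$\gamma$-$\Psi$-dimensions of \citet{Gue07}. Among them, \citet{Gue18} singles
out the margin Natarajan dimension. It involves only two categories per point,
and can thus be computed from the structure of the classifier. However, the
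passage from this dimension to a risk bound costs a power of $\ln C$. The bound
is then void when the categories are too numerous, which can happen when they
are sequences, trees or matchings.

This loss is related to an old problem. \citet{Nat89} asked whether his
dimension governs learnability whatever the number of categories, and
\citet{BCDMY22} proved that it does not. The quantity that does is the DS
dimension of \citet{DanSha14}, which is defined through pseudo-cubes of
arbitrary size instead of Boolean cubes.

We show that the scale-sensitive form of Natarajan's question has a positive
answer for convex classes of bounded score functions. These include the
multi-class and structured support vector machines, the voting classifiers, and
the linear models over a ball of any Banach space. For such classes, the margin
Natarajan dimension bounds the margin version of the DS dimension with no
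dependence on $C$ (Theorem~\ref{th:upper}). The number of categories is replaced
by a power of the ratio between the range of the scores and the margin. The
exponent takes the successive values $1,\frac12,\frac13,\ldots$ as the scale of
the dimension decreases, and each of them is optimal (Theorem~\ref{th:lower}).
We deduce the minimax probability of error (Corollary~\ref{cor:minimax}) and a
characterization of learnability (Theorem~\ref{th:agnostic} and
Corollary~\ref{cor:characterization}).

Section~\ref{sec:framework} fixes the framework.
Section~\ref{sec:state} reviews the available results and identifies two
obstructions. Section~\ref{sec:combinatorial} states the combinatorial results,
and Section~\ref{sec:risks} their statistical consequences.
Section~\ref{sec:conclusions} concludes. The proofs and the technical lemmas are
given in the appendices.

\section{Margin Multi-category Classifiers}
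\label{sec:framework}

\subsection{Theoretical Framework}

The notation is close to that of \citet{Gue18}. The set of integers from $a$ to
$b$ is $\iv ab$. The description space is $\X$ and the set $\Y$ of categories
has finite cardinality $C\geqslant2$. The data are $m$ independent copies of a
pair $(X,Y)$ with unknown distribution $P$. The letter $K$ stands for absolute
constants. The usual measurability assumptions are made.

\begin{definition}[Score class and margin functions]
A {\em score class} with bound $M>0$ is a nonempty set $\G$ of functions
$g=(g_y)_{y\in\Y}$ from $\X$ into $[-M,M]^C$. It is {\em convex} if it is closed
under convex combinations. The {\em margin function} of $g$ is
$$
\rho_g(x,y)=\frac12\Bigl(g_y(x)-\max_{c\neq y}g_c(x)\Bigr),
$$
and $\rho_{\G}=\{\rho_g:g\in\G\}$.
\end{definition}
The component functions may be coupled in any way. Two elementary properties
will be used repeatedly. For $c\neq y$,
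\begin{gather}
\label{eq:pair}
\rho_g(x,y)+\rho_g(x,c)\leqslant0,\\
\label{eq:top}
\rho_g(x,y)\geqslant0\;\Longrightarrow\;
\rho_g(x,c)=\tfrac12\left(g_c(x)-g_y(x)\right).
\end{gather}

\subsection{Capacity Measures}

\begin{definition}[Margin Natarajan dimension, \citealp{Gue07,Gue18}]
\label{def:N}
Let $\eps>0$. The pairs $(x_i,y_i)$, $i\in\iv1n$, are {\em $\eps$-N-shattered}
by $\rho_{\G}$ if there are categories $c_i\neq y_i$ and biases $b_i\geqslant0$
with the following property. For every $\mathbf s\in\{-1,1\}^n$, some $g\in\G$
satisfies, for all $i$,
$$
\begin{cases}
\rho_g(x_i,y_i)\geqslant\eps+b_i&\text{if }s_i=1,\\
\rho_g(x_i,c_i)\geqslant\eps-b_i&\text{if }s_i=-1.
\end{cases}
$$
The supremum of such $n$ is denoted by $\Nd{\eps}$.
\end{definition}
This dimension is nonincreasing in $\eps$. The descriptions of a shattered
sequence are automatically distinct. Indeed, if $x_i=x_j$ with $i\neq j$, the
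pattern $(1,1)$ forces $y_i=y_j$. By \eqref{eq:pair}, the patterns $(1,-1)$ and
$(-1,1)$ then give $b_i+2\eps\leqslant b_j$ and $b_j+2\eps\leqslant b_i$.

Two vectors of $\Y^n$ are {\em $i$-neighbors} if they differ at index $i$ and
nowhere else. A {\em pseudo-cube} of dimension $n$ is a nonempty finite subset
of $\Y^n$ in which every vector has an $i$-neighbor for every $i$. The DS
dimension of a class of classifiers is the largest $n$ for which its restriction
to some $n$ points contains a pseudo-cube \citep{DanSha14,BCDMY22}. Its
Natarajan dimension is obtained by allowing only the cubes
$\prod_i\{y_i,c_i\}$. We apply the first notion to the labelings that can be
produced with a margin.

\begin{definition}[Margin DS dimension]
For $\gamma>0$ and $\mathbf x_n\in\X^n$, let
$$
H_\gamma(\mathbf x_n)=\left\{h\in\Y^n:\;\exists g\in\G,\;\forall i\in\iv1n,\;
\rho_g(x_i,h_i)\geqslant\gamma\right\}.
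$$
Then $\DSd{\gamma}$ is the supremum of the $n$ for which some
$H_\gamma(\mathbf x_n)$ contains a pseudo-cube.
\end{definition}

\subsection{Minimax Risks}

Learning rules are not required to return an element of $\G$. The probability
of error of a classifier $f:\X\to\Y$ is $L(f)=P(f(X)\neq Y)$, and the margin
risk of $g$ is $L_\gamma(g)=P(\rho_g(X,Y)<\gamma)$. We say that $P$ is
{\em $\gamma$-separable} if $L_\gamma(g)=0$ for some $g\in\G$. The first
quantity of interest is
$$
\mathcal R_m(\G,\gamma)=\inf_{\hat f}\;\sup_{P\ \gamma\text{-separable}}
\E\,L(\hat f),
$$
where the infimum is over the rules that map an $m$-sample to a classifier.

The second one makes no assumption on $P$. A {\em Lipschitz margin loss} is a
nonincreasing $1$-Lipschitz function $\phi$ on $[-M,M]$. The main example is the
hinge loss $\phi_H(t)=M-t$ of \citet{CraSin01}. With
$L_\phi(g)=\E\,\phi(\rho_g(X,Y))$, let
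$$
\mathcal E_m(\G,\phi)=\inf_{\hat g}\;\sup_P
\Bigl(\E\,L_\phi(\hat g)-\inf_{g\in\G}L_\phi(g)\Bigr),
$$
where the rules now return a function from $\X$ into $[-M,M]^C$.

\section{Shortcomings of the Available Results}
\label{sec:state}

\subsection{State of the Art}

Lemmas~7 and~8 in \citet{Gue18} bound the metric entropies of the squashed
margin functions in terms of the margin Natarajan dimension. They do so with a
factor that grows like $\ln^2C$. Their ancestor without margin, due to
\citet{BCHL95}, has a factor $\ln C$. A logarithmic dependence also appears in
the bounds of \citet{LDZK19} for kernel machines. Bounds free of $C$ are known
for linear models under a Euclidean or finite-dimensional assumption, through
the perceptron and sample compression \citep{Col02,DanSha14}. They are expressed
in terms of the parametrization, and not of the Natarajan dimension of the
class.

For general classes, the situation is described by the two following results.
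The first one relies on a construction of \citet{JanSwi03}.

\begin{lemma}[After Theorem~2 in \citealp{BCDMY22}]
\label{lem:BCDMY}
For every $n\geqslant1$, there is a pseudo-cube of dimension $n$, over some
finite set of categories, whose Natarajan dimension is $1$.
\end{lemma}

\begin{lemma}[\citealp{Pab26}, building on \citealp{CEH25} for the second part]
\label{lem:Pab}
Let $\mathcal H$ be a class of classifiers, over any label set, with DS
dimension $D\geqslant1$ and Natarajan dimension $d$. Let $\delta,\xi\in(0,1)$.
\begin{enumerate}
\item One rule satisfies $L(\hat f)\leqslant K(D+\ln(2/\delta))/m$ with
probability at least $1-\delta$, for every $\delta$ and every $P$ realizable by
$\mathcal H$.
\item One rule satisfies $L(\hat f)\leqslant\inf_{f\in\mathcal H}L(f)+\xi$ with
probability at least $1-\delta$, for every $P$, from
$\tilde O\left(D/\xi+(d+\ln(2/\delta))/\xi^2\right)$ examples.
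\end{enumerate}
The polylogarithmic factors hidden in $\tilde O$ do not depend on the label set.
\end{lemma}
Thus the Natarajan dimension governs one term of the agnostic bound, but it
gives no guarantee unless $D$ is controlled as well. In the other direction, the
standard averaging argument \citep{DanSha14,HMZ24} takes the following form.

\begin{proposition}
\label{prop:lower}
Let $\G$ be a score class with bound $M$.
\begin{enumerate}
\item If $\DSd{\gamma}\geqslant n\geqslant2$, then
$\mathcal R_m(\G,\gamma)\geqslant\frac{n-1}{2e(m+n)}$.
\item If $\Nd{\eps}\geqslant n\geqslant1$ or $\DSd{\eps}\geqslant n\geqslant1$,
then $\mathcal E_m(\G,\phi_H)\geqslant\eps-Mm/n$.
\end{enumerate}
\end{proposition}

\subsection{Discussion}

Two examples delimit what can be hoped for. The first one shows that a margin
alone does not remove the dependence on $C$.

\begin{example}
\label{ex:nonconvex}
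Let $H$ be given by Lemma~\ref{lem:BCDMY} and let $\X=\iv1n$. To $h\in H$,
associate the function which, at $i$, gives the score $M$ to $h_i$ and $-M$ to
the other categories. All the margins are $\pm M$, so the two conditions of
Definition~\ref{def:N} force $h_i=y_i$ and $h_i=c_i$ respectively. Hence
$\Nd{\eps}\leqslant1$ at every scale, whereas $\DSd{M}=n$.
\end{example}
This class is not convex. The second example shows that for convex classes, the
dependence on $C$ cannot be removed from a bound that holds uniformly over $\G$.
It is a convex form of an example of \citet{DSBS15}; see also
\citet{DanSha14}.

\begin{example}
\label{ex:uniform}
Let $\X=\iv1n$. The categories are $0$ and the subsets $A$ of $\X$. To each
probability measure $\mu$ on these subsets, associate the scores
$g_0(x)=\frac12$ and $g_A(x)=\mu(A)\mathds 1_{\{x\in A\}}$. Each
$\frac12(g_y(x)-g_c(x))$ is affine in $\mu$, with a linear part of Euclidean
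norm at most $1$. If $u$ pairs are $\eps$-N-shattered, averaging over
$\mathbf s$ gives $u\eps\leqslant\sqrt u$, so that
$\Nd{\eps}\leqslant\eps^{-2}$. Now let $X$ be uniform and $Y=0$. The Dirac mass
at the set of unobserved points has margin $\frac14$ on the whole sample, and
its probability of error is at least $1-m/n$.
\end{example}
The route through metric entropies and Rademacher complexities of $\rho_{\G}$
is therefore closed. A specific learning rule has to be exhibited, and it has to
exploit convexity.

\section{Combinatorial Results}
\label{sec:combinatorial}

\subsection{From Margin DS Dimension to Margin Natarajan Dimension}

Our rule attaches a potential to each labeling of the unlabeled data, test point
included. It then selects the labeling of smallest potential among those that
agree with the training labels. It is thus a one-inclusion rule \citep{HLW94}
defined by a regularizer, in the spirit of \citet{ADDST24}. The following lemma
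bounds its number of leave-one-out errors.

\begin{lemma}
\label{lem:potential}
Let $\G$ be a convex score class with bound $M$. Let $\gamma\in(0,M]$,
$k\in\mathbb N^*$, $\eps\in\left(0,\frac{\gamma}{2k}\right)$ and
$\alpha\in(0,1)$. For every $\mathbf x_n\in\X^n$, there is a function $\Phi$
from $H_\gamma(\mathbf x_n)$ into $\mathbb R$ with the following property. For
every $h\in H_\gamma(\mathbf x_n)$, the number of indices $i$ such that $h$ has
an $i$-neighbor $h'\in H_\gamma(\mathbf x_n)$ with $\Phi(h')\leqslant\Phi(h)$ is
at most
$$
\alpha n+672\,\frac{k\gamma}{\gamma-2k\eps}
\left(\frac{M}{\alpha\gamma}\right)^{\frac1k}\Nd{\eps}.
$$
\end{lemma}
The potential is the value of a game. An adversary demands a margin $t_i$ at
each point, and pays for it a price that grows geometrically with $t_i$. The
other player meets these demands with the smallest possible sum of winning
scores. At the optimum, the indices with $t_i=0$ cause no error. Among the
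indices that share an intermediate demand, the Lagrange multipliers are bounded
from below, while the cost of raising any group of demands is bounded from
above. Consequently, the margins of a small group can be raised while most of
the others keep almost the same value, against the same competing category. This
produces a shattering in the sense of Definition~\ref{def:N}. The use of a
penalized maximum to control all the increments of a function at once is
borrowed from the touching arguments behind Alexandrov's maximum principle.

Applying the lemma with $\alpha=\frac12$ to a vector that maximizes $\Phi$ on a
pseudo-cube yields the main combinatorial result.

\begin{theorem}
\label{th:upper}
Let $\G$ be a convex score class with bound $M$. For $\gamma\in(0,M]$,
$k\in\mathbb N^*$ and $\eps\in\left(0,\frac{\gamma}{2k}\right)$,
\begin{equation}
\label{eq:main}
\DSd{\gamma}\leqslant2688\,\frac{k\gamma}{\gamma-2k\eps}
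\left(\frac M\gamma\right)^{\frac1k}\Nd{\eps}.
\end{equation}
In particular, for $k=\lceil\log_2(2M/\gamma)\rceil$,
\begin{equation}
\label{eq:log}
\DSd{\gamma}\leqslant10752\,k\cdot\Nd{\left(\tfrac{\gamma}{4k}\right)}.
\end{equation}
\end{theorem}
The number of categories appears in neither inequality.

\subsection{Optimality}

The steps in the exponent of \eqref{eq:main} are a feature of the problem, and
not of its proof.

\begin{theorem}
\label{th:lower}
Let $k\in\mathbb N$, $n,d\in\mathbb N^*$, $\gamma>0$ and
$\sigma\in\left(0,\frac{\gamma}{k+1}\right]$. Let
$$
\eps=\frac{\gamma}{2(k+1)}+\frac\sigma2
\qquad\text{and}\qquad
M\geqslant112\,\gamma\left(\frac{25n(k+1)\gamma}{\sigma}\right)^k.
$$
There is a convex score class $\G$ with bound $M$, on a set of $nd$
descriptions, whose margins never exceed $\gamma$ and which satisfies
$$
\Nd{\eps}\leqslant2d\qquad\text{and}\qquad\DSd{\gamma}=nd.
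$$
\end{theorem}
Hence, for a fixed ratio $\gamma/(2\eps)\in(k,k+1)$ with $k\geqslant1$,
Inequality~\eqref{eq:main} is tight up to a constant factor, simultaneously in
$M/\gamma$ and in the dimension. In particular, the boundedness of the scores
cannot be dispensed with.

\begin{remark}
\label{rem:bias}
The case $k=0$, $d=1$ gives convex classes with $M=112\gamma$ and arbitrarily
large margin DS dimension. Their margin Natarajan dimension is at most $2$ at
any prescribed scale $\eps>\gamma/2$, so that $\gamma/2$ is the critical scale.
Moreover, if the biases of Definition~\ref{def:N} are forced to be zero, their
dimension is at most $1$ at {\em every} scale. The biases in Guermeur's
definition are thus indispensable for Theorem~\ref{th:upper}.
\end{remark}

\section{Guaranteed Risks}
\label{sec:risks}

\subsection{Probability of Error}

Theorem~\ref{th:upper} supplies the quantity that was missing in
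Lemma~\ref{lem:Pab}.

\begin{theorem}
\label{th:risk}
Under the hypotheses of Theorem~\ref{th:upper}, let $D$ be the maximum of $1$
and the right-hand side of \eqref{eq:main}. Let $\delta,\xi\in(0,1)$.
\begin{enumerate}
\item One rule satisfies $L(\hat f)\leqslant K(D+\ln(2/\delta))/m$ with
probability at least $1-\delta$, for every $\delta$ and every $\gamma$-separable
$P$.
\item One rule satisfies $L(\hat f)\leqslant\inf_{g\in\G}L_\gamma(g)+\xi$ with
probability at least $1-\delta$, for every $P$, from a number of examples
$$
\tilde O\left(\frac D\xi+\frac{\Nd{\gamma}+\ln(2/\delta)}{\xi^2}\right).
$$
\end{enumerate}
None of these bounds depends on $C$.
\end{theorem}
Together with Theorem~\ref{th:lower}, this determines the minimax risk.

\begin{corollary}
\label{cor:minimax}
Let $k\in\mathbb N^*$, $\gamma\in(0,M]$ and $k<\gamma/(2\eps)<k+1$. Let
$d\geqslant2$ be an integer. The supremum of $\mathcal R_m(\G,\gamma)$, over all
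$\X$, all $C$ and all the convex score classes with bound $M$ such that
$\Nd{\eps}\leqslant d$, is equal to
$$
\min\left\{1,\;\left(\frac M\gamma\right)^{\frac1k}\frac dm\right\}
$$
up to factors depending only on $\gamma/\eps$.
\end{corollary}
\citet{Gue18} works under the hypothesis that the margin Natarajan dimension is
polynomial in $\eps^{-1}$. The scale can then be optimized.

\begin{corollary}
\label{cor:polynomial}
Let $p>0$, $\gamma\in(0,M]$, $\Gamma\geqslant2\gamma^p$ and
$\Lambda=\log_2(4M/\gamma)$. Let $\mathcal R^*_m$ be the supremum of
$\mathcal R_m(\G,\gamma)$ over all $\X$, all $C$ and all the convex score
classes with bound $M$ such that $\Nd{\eps}\leqslant\Gamma\eps^{-p}$ for every
$\eps>0$. There are positive constants $K_p,K'_p$, depending only on $p$, such
that
$$
K'_p\min\left\{1,\;\frac{\Gamma}{\gamma^pm}
\left(\frac{\Lambda}{\ln\Lambda}\right)^p\right\}
\leqslant\mathcal R_m^*\leqslant K_p\,\frac{\Gamma}{\gamma^pm}\,\Lambda^{p+1}.
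$$
\end{corollary}
The rate is thus $\Gamma\gamma^{-p}/m$ up to a power of $\ln(M/\gamma)$, and
some such power is necessary. The number of categories can only act through the
constant $\Gamma$ of the hypothesis.

\subsection{Characterization of Learnability}

A small margin Natarajan dimension is not necessary for a small probability of
error, even when $C=2$. All the functions of a class may agree on the winning
category while their margins vary freely. The dimension becomes necessary when
the loss is sensitive to the values of the margins
(Proposition~\ref{prop:lower}). For convex classes it is then also sufficient.

\begin{theorem}
\label{th:agnostic}
Let $\G$ be a convex score class with bound $M$ and let
$\eps\in\left(0,\frac M3\right]$. Let $d\in\mathbb N^*$ satisfy
$\Nd{\eps}\leqslant d$. For every Lipschitz margin loss $\phi$ and every
$m\geqslant2$,
$$
\mathcal E_m(\G,\phi)\leqslant3\eps+KM\ln(2d)\ln(m)\sqrt{\frac{Md}{\eps m}}.
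$$
\end{theorem}
The proof does not use Lemmas~\ref{lem:BCDMY} and~\ref{lem:Pab}. It learns the
winning category with Lemma~\ref{lem:potential}, and then the confidence to be
placed in it. Combining the theorem with the second part of
Proposition~\ref{prop:lower} gives the announced characterization.

\begin{corollary}
\label{cor:characterization}
Let $\mathfrak G$ be any family of convex score classes with a common bound $M$,
with arbitrary description spaces and numbers of categories. The following
statements are equivalent.
\begin{enumerate}
\item For every $\eps>0$, $\sup_{\G\in\mathfrak G}\Nd{\eps}$ is finite.
\item For every Lipschitz margin loss $\phi$,
$\lim_{m\to\infty}\sup_{\G\in\mathfrak G}\max\{0,\mathcal E_m(\G,\phi)\}=0$.
\item The preceding statement holds for the hinge loss $\phi_H$.
\end{enumerate}
\end{corollary}
By Example~\ref{ex:nonconvex} and Proposition~\ref{prop:lower}, the equivalence
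is false without convexity. By Example~\ref{ex:uniform}, the three statements do
not imply uniform convergence.

\section{Conclusions}
\label{sec:conclusions}

For convex classes of bounded score functions, the margin Natarajan dimension
plays the part that the fat-shattering dimension plays for two categories. It
characterizes learnability under Lipschitz margin losses
(Corollary~\ref{cor:characterization}) and determines the worst-case probability
of error (Corollary~\ref{cor:minimax}), however large $C$ may be. For these
classes, the logarithms of $C$ in the earlier bounds come from the requirement
that the bound hold for all the functions of the class at once.

Some quantitative questions remain open. The bounds of
Theorems~\ref{th:upper} and~\ref{th:lower} do not match when $\gamma/(2\eps)$ is
an integer. The exponent of $\Lambda$ in Corollary~\ref{cor:polynomial} is only
located between $p$ and $p+1$. We do not know the optimal dependence on $M/\eps$
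in Theorem~\ref{th:agnostic}. Finally, our rules enumerate labelings, and we
make no claim about their computational cost.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1997)]{ABCH97}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
{\em Journal of the ACM}, 44(4), 1997.

\bibitem[Alon et~al.(2021)]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In {\em FOCS}, 2021.

\bibitem[Asilis et~al.(2024)]{ADDST24}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Regularization and optimal multiclass learning. In {\em COLT}, 2024.

\bibitem[Bartlett and Long(1998)]{BarLon98}
P.~L. Bartlett and P.~M. Long.
Prediction, learning, uniform convergence, and scale-sensitive dimensions.
{\em Journal of Computer and System Sciences}, 56(2), 1998.

\bibitem[Ben-David et~al.(1995)]{BCHL95}
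S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long.
Characterizations of learnability for classes of $\{0,\ldots,n\}$-valued
functions. {\em Journal of Computer and System Sciences}, 50(1), 1995.

\bibitem[Brukhim et~al.(2022)]{BCDMY22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability. In {\em FOCS}, 2022.
arXiv:2203.01550.

\bibitem[Cohen et~al.(2025)]{CEH25}
A.~Cohen, L.~Erez, S.~Hanneke, T.~Koren, Y.~Mansour, S.~Moran, and Q.~Zhang.
Sample complexity of agnostic multiclass classification: Natarajan dimension
strikes back. arXiv:2511.12659, 2025.

\bibitem[Collins(2002)]{Col02}
M.~Collins.
Discriminative training methods for hidden Markov models: Theory and experiments
with perceptron algorithms. In {\em EMNLP}, 2002.

\bibitem[Crammer and Singer(2001)]{CraSin01}
K.~Crammer and Y.~Singer.
On the algorithmic implementation of multiclass kernel-based vector machines.
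{\em Journal of Machine Learning Research}, 2, 2001.

\bibitem[Daniely et~al.(2015)]{DSBS15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
{\em Journal of Machine Learning Research}, 16, 2015.

\bibitem[Daniely and Shalev-Shwartz(2014)]{DanSha14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems. In {\em COLT}, 2014.

\bibitem[David et~al.(2016)]{DMY16}
O.~David, S.~Moran, and A.~Yehudayoff.
Supervised learning through the lens of compression. In {\em NIPS}, 2016.

\bibitem[Elton(1983)]{Elt83}
J.~Elton.
Sign-embeddings of $\ell_1^n$.
{\em Transactions of the American Mathematical Society}, 279(1), 1983.

\bibitem[Guermeur(2007)]{Gue07}
Y.~Guermeur.
VC theory of large margin multi-category classifiers.
{\em Journal of Machine Learning Research}, 8, 2007.

\bibitem[Guermeur(2018)]{Gue18}
Y.~Guermeur.
Combinatorial and structural results for $\gamma$-$\Psi$-dimensions.
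arXiv:1809.07310, 2018. Version of September 2020.

\bibitem[Hanneke et~al.(2024)]{HMZ24}
S.~Hanneke, S.~Moran, and Q.~Zhang.
Improved sample complexity for multiclass PAC learning. In {\em NeurIPS}, 2024.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
{\em Information and Computation}, 115(2), 1994.

\bibitem[Januszkiewicz and \'Swi\k{a}tkowski(2003)]{JanSwi03}
T.~Januszkiewicz and J.~\'Swi\k{a}tkowski.
Hyperbolic Coxeter groups of large dimension.
{\em Commentarii Mathematici Helvetici}, 78(3), 2003.

\bibitem[Lei et~al.(2019)]{LDZK19}
Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft.
Data-dependent generalization bounds for multi-class classification.
{\em IEEE Transactions on Information Theory}, 65(5), 2019.

\bibitem[Littlestone and Warmuth(1986)]{LitWar86}
N.~Littlestone and M.~K. Warmuth.
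Relating data compression and learnability. Technical report, University of
California, Santa Cruz, 1986.

\bibitem[Moran and Yehudayoff(2016)]{MorYeh16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
{\em Journal of the ACM}, 63(3), 2016.

\bibitem[Pabbaraju(2026)]{Pab26}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.

\end{thebibliography}

\appendix

\section{Proof of the Upper Bound on the Margin DS Dimension}

Auxiliary notation is local to each appendix.

\subsection{Technical Lemma}

The following lemma combines the pigeonhole principle with the Sauer--Shelah
lemma, as in \citet{Elt83}.

\begin{lemma}
\label{lem:extraction}
Let $T$ be a finite set and let $B$ map subsets of $T$ to subsets of $T$.
Suppose that every family $\{U\subset T:B(U)=B_0\}$ has VC dimension at most
$d$. If $U$ is a uniformly random subset of $T$, then
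$|T|\leqslant6d+6\,\E|B(U)|$.
\end{lemma}

\begin{proof}
Let $u=|T|$. By the Sauer--Shelah lemma, each family has at most
$\sum_{j\leqslant d}\binom uj\leqslant4^d(5/4)^u$ members. Jensen's inequality
then gives
$$
2^u\,4^{-\E|B(U)|}\leqslant\sum_{U\subset T}4^{-|B(U)|}
\leqslant4^d\left(\frac54\right)^u\sum_{B_0\subset T}4^{-|B_0|}
=4^d\left(\frac{25}{16}\right)^u.
$$
Thus $(32/25)^u\leqslant4^{d+\E|B(U)|}$, and $(32/25)^6>4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

Let $H=H_\gamma(\mathbf x_n)$ and $d=\Nd{\eps}$. We may assume that $H$ is
nonempty and $d$ is finite.

\paragraph{Levels and prices}
Set
$$
\eta=\frac{\gamma-2k\eps}{k+1},\qquad\Delta=2\eps+\eta,\qquad
\beta=\left(\frac{4M}{\alpha\Delta}\right)^{\frac1k},\qquad
A=\frac{\beta\Delta}{\eta}.
$$
The levels are $\tau_0=0$ and $\tau_j=\eta+(j-1)\Delta$ for $j\in\iv1{k+1}$.
Since $\tau_{k+1}=\eta+k\Delta=\gamma$, we have
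$\frac{\gamma}{k+1}\leqslant\Delta\leqslant\frac\gamma k$. Using
$(4(k+1))^{1/k}\leqslant8$, we get
\begin{equation}
\label{eq:A}
1\leqslant A\leqslant16\,\frac{\gamma}{\gamma-2k\eps}
\left(\frac{M}{\alpha\gamma}\right)^{\frac1k}.
\end{equation}
For $j\in\iv1{k+1}$, let $\lambda_j=\frac12\beta^{j-1}$. The price $\chi$ is
defined on the levels by $\chi(\tau_0)=0$ and
$\chi(\tau_j)-\chi(\tau_{j-1})=\lambda_j(\tau_j-\tau_{j-1})$.

\paragraph{The potential}
For each $h\in H$, choose $g^h\in\G$ with $\rho_{g^h}(x_i,h_i)\geqslant\gamma$
for all $i$. Let $\mathcal P\subset\G$ be the convex hull of these finitely many
functions. For $h\in H$ and $t\in\{\tau_0,\ldots,\tau_{k+1}\}^n$, let
$$
S_h(g)=\sum_{i=1}^ng_{h_i}(x_i),\qquad
V_h(t)=\min\left\{S_h(g):\;g\in\mathcal P,\;\forall i,\;
\rho_g(x_i,h_i)\geqslant t_i\right\}.
$$
The function $g^h$ is always feasible. Define
$$
\Phi(h)=\max_t\Bigl(V_h(t)-\sum_{i=1}^n\chi(t_i)\Bigr).
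$$
From now on, fix $h$ and a maximizer $t$, and let $I_j=\{i:t_i=\tau_j\}$. For
every vector of levels $t'$,
\begin{equation}
\label{eq:touch}
V_h(t')-V_h(t)\leqslant\sum_{i=1}^n\left(\chi(t'_i)-\chi(t_i)\right).
\end{equation}

\paragraph{The multipliers}
For $c\neq h_i$, let $\ell_{i,c}(g)=\frac12(g_{h_i}(x_i)-g_c(x_i))$, so that
$\rho_g(x_i,h_i)=\min_c\ell_{i,c}(g)$. Then $V_h(t)$ is the value of a linear
program over the polytope $\mathcal P$, with constraints
$\ell_{i,c}(g)\geqslant t_i$. By duality, there are $w_{i,c}\geqslant0$ such
that, with $w_i=\sum_cw_{i,c}$, every $g\in\mathcal P$ satisfies
\begin{equation}
\label{eq:dual}
S_h(g)-V_h(t)\geqslant\sum_{i,c}w_{i,c}\left(\ell_{i,c}(g)-t_i\right)
\geqslant\sum_iw_i\left(\rho_g(x_i,h_i)-t_i\right).
\end{equation}
In particular, $V_h(t')-V_h(t)\geqslant\sum_iw_i(t'_i-t_i)$. We compare this
with \eqref{eq:touch} when $t'$ moves one coordinate of $t$ by one level,
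upwards if it is in $I_0$ and downwards otherwise. The result is
\begin{equation}
\label{eq:w}
w_i\leqslant\tfrac12\quad\text{for }i\in I_0,\qquad
w_i\geqslant\lambda_j\quad\text{for }i\in I_j,\;j\geqslant1.
\end{equation}

\paragraph{The lowest level}
Let $i\in I_0$ and let $h'\in H$ be an $i$-neighbor of $h$. Let $t'$ be obtained
from $t$ by raising $t_i$ to $\eta$, and let $g$ attain $V_{h'}(t')$. Put
$a=\frac12(g_{h'_i}(x_i)-g_{h_i}(x_i))$. Then $a\geqslant\eta$, and
$\rho_g(x_i,h_i)=-a$ by \eqref{eq:top}. At all the other indices, $g$ satisfies
the constraints that define $V_h(t)$. Hence \eqref{eq:dual} and \eqref{eq:w}
give $S_h(g)\geqslant V_h(t)-\frac a2$, and
$$
V_{h'}(t')=S_h(g)+2a\geqslant V_h(t)+\tfrac32\eta.
$$
The price of $t'$ exceeds that of $t$ by $\frac\eta2$, so that
$\Phi(h')\geqslant\Phi(h)+\eta$. No index of $I_0$ is therefore counted in the
lemma.

\paragraph{The highest level}
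We have $\chi(\tau_{k+1})\geqslant\lambda_{k+1}\Delta=2M/\alpha$. Taking $t'=0$
in \eqref{eq:touch} gives $\sum_i\chi(t_i)\leqslant V_h(t)-V_h(0)\leqslant2nM$.
Thus $|I_{k+1}|\leqslant\alpha n$.

\paragraph{The intermediate levels}
Fix $j\in\iv1k$ and write $I=I_j$. For $U\subset I$, raise the coordinates of
$t$ in $U$ to $\tau_j+\Delta$, and let $g^U$ attain the corresponding value of
$V_h$. By \eqref{eq:touch},
$S_h(g^U)-V_h(t)\leqslant\lambda_{j+1}\Delta|U|$. All the differences
$\ell_{i,c}(g^U)-t_i$ are nonnegative, so \eqref{eq:dual} implies
\begin{equation}
\label{eq:slack}
\sum_{i\in I}\sum_cw_{i,c}\left(\ell_{i,c}(g^U)-\tau_j\right)
\leqslant\lambda_{j+1}\Delta|U|.
\end{equation}
For each $i\in I$, draw a category $c_i\neq h_i$ with probabilities
$w_{i,c}/w_i$. The same draw is used for all the sets $U$. Let
$$
B(U)=\left\{i\in I\setminus U:\;\ell_{i,c_i}(g^U)>\tau_j+\eta\right\}.
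$$
By Markov's inequality, \eqref{eq:w} and \eqref{eq:slack}, every fixed $U$
satisfies
\begin{equation}
\label{eq:bad}
\E|B(U)|\leqslant\frac{\lambda_{j+1}\Delta}{\lambda_j\eta}|U|=A|U|.
\end{equation}
Set $b=\tau_j+\eta+\eps\geqslant0$. The definition of $g^U$ and \eqref{eq:top}
give
\begin{equation}
\label{eq:shatter}
\begin{cases}
\rho_{g^U}(x_i,h_i)\geqslant\tau_j+\Delta=\eps+b&\text{if }i\in U,\\
\rho_{g^U}(x_i,c_i)=-\ell_{i,c_i}(g^U)\geqslant\eps-b
&\text{if }i\in I\setminus(U\cup B(U)).
\end{cases}
\end{equation}
Fix the categories $c_i$ and sets $B_0\subset T\subset I$. Suppose that the
family $\{U\subset T:B(U)\cap T=B_0\}$ shatters a set $J$. The members of the
family are disjoint from $B_0$, hence so is $J$. By \eqref{eq:shatter}, the
pairs $(x_i,h_i)$, $i\in J$, are $\eps$-N-shattered, so that $|J|\leqslant d$.
Lemma~\ref{lem:extraction} thus applies to the map $U\mapsto B(U)\cap T$.

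We now choose $U\subset T\subset I$ at random, independently of the $c_i$. Let
$q=1/(6A+1)$. Each index is independently placed in $U$ with probability $q$, in
$T\setminus U$ with probability $q$, and outside $T$ otherwise. Given $T$, the
set $U$ is uniform among the subsets of $T$. Given $U$, each index of
$I\setminus U$ belongs to $T$ with probability $\frac{q}{1-q}=\frac1{6A}$.
Taking expectations in Lemma~\ref{lem:extraction} and using \eqref{eq:bad},
$$
2q|I|\leqslant6d+6\,\E|B(U)\cap T|\leqslant6d+\frac{6}{6A}\,Aq|I|=6d+q|I|.
$$
Therefore $|I_j|\leqslant6(6A+1)d\leqslant42Ad$.

Altogether, at most $\alpha n+42kAd$ indices lie outside $I_0$.
Inequality~\eqref{eq:A} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Suppose that $H_\gamma(\mathbf x_n)$ contains a pseudo-cube. Take $\Phi$ from
Lemma~\ref{lem:potential} with $\alpha=\frac12$, and let $h$ maximize $\Phi$ on
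the pseudo-cube. All $n$ indices are counted in the lemma, which gives
\eqref{eq:main} since $2\cdot672\cdot2^{1/k}\leqslant2688$. For \eqref{eq:log},
take $\eps=\frac{\gamma}{4k}$ and note that $(M/\gamma)^{1/k}\leqslant2$. \qed

\section{Proof of the Lower Bound on the Margin DS Dimension}

This appendix proves Theorem~\ref{th:lower} and Remark~\ref{rem:bias}. It is
enough to treat $d=1$. Indeed, take the product of $d$ copies of the class on
disjoint sets of descriptions. It is convex, its margin Natarajan dimension is
at most the sum of those of the copies, and a product of pseudo-cubes is a
pseudo-cube.

The class is made of weighted votes over a pseudo-cube, in which a category
needs a supermajority to win. Its competitors are the affine pieces of a convex
function $F$ of the weights. The function $F$ is designed so that a competitor
at one point is displaced whenever the margin at another point changes by
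$2\eps$.

\subsection{Construction}

Let $H\subset\Y_0^n$ be given by Lemma~\ref{lem:BCDMY} and let $\X=\iv1n$. Set
$$
\theta=\frac{\gamma}{k+1},\qquad\beta=\frac{25n(k+1)\gamma}{\sigma},\qquad
\eta=\frac1{2n(k+1)},
$$
so that $2\eps=\theta+\sigma$. Let $\lambda_j=8\theta\beta^{k-j}$ for
$j\in\iv0k$ and $\lambda_{k+1}=0$. Note that $\lambda_0\geqslant8\gamma$. Define
$$
\psi_j(a)=j\theta+\lambda_ja,\qquad\psi=\min_{0\leqslant j\leqslant k+1}\psi_j.
$$
These functions are nondecreasing and $\psi\leqslant\psi_{k+1}=\gamma$. Since
$\beta^{k-j}\geqslant k-j+1$, we have $\psi(a)=\gamma$ for $a\geqslant\frac18$.
For $j\in\iv0{k-1}$, let
\begin{equation}
\label{eq:kappa}
\kappa_j=\frac{\sigma}{2\lambda_{j+1}}=\frac{25}{4\eta}\cdot
\frac{\gamma}{\lambda_j}.
\end{equation}
This sequence is increasing and bounded by $\frac1{16}$, and
$\gamma/\lambda_j\leqslant\kappa_j/2$.

\paragraph{The convex function}
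The parameter is a probability measure $\mu$ on $H$, with marginals
$p_{i,y}=\mu\{h:h_i=y\}$. Let $\mathcal S$ be the family of the sets of at most
$nk$ triples $(i,y,j)\in\X\times\Y_0\times\iv0{k-1}$. For $E\in\mathcal S$,
define the following functions of $\mu$:
$$
F_E=\frac{\eta}{1+\eta|E|}\sum_{(i,y,j)\in E}
\left(p_{i,y}-\frac34-\kappa_j\right),\qquad
F=\max_{E\in\mathcal S}F_E,\qquad a_{i,y}=p_{i,y}-\frac34-F.
$$
Each $F_E$ is affine with $|F_E|\leqslant\frac12$, and $F$ is convex with
$0\leqslant F\leqslant\frac18$. For each $i$, at most one $y$ satisfies
$a_{i,y}>0$. Hence at most $nk$ triples satisfy $a_{i,y}>\kappa_j$. Furthermore,
$$
F-\eta\sum_{(i,y,j)\in E}(a_{i,y}-\kappa_j)=(1+\eta|E|)(F-F_E),
$$
and the minimum of the right-hand side over $\mathcal S$ is zero. Writing
$u_+=\max\{u,0\}$, we obtain
\begin{equation}
\label{eq:fixed}
F=\eta\sum_{i,y,j}(a_{i,y}-\kappa_j)_+.
\end{equation}

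\paragraph{The scores}
The categories are grouped in clusters indexed by $\Y_0$. The cluster of $y$
contains the {\em main} category $y$ and the {\em auxiliary} categories
$(y,j,E,\iota)$, with $j\in\iv0{k+1}$, $E\in\mathcal S$ and $\iota\in\{1,2\}$.
The function $g^\mu$ is given by
$$
g^\mu_y(i)=10\lambda_0p_{i,y},\qquad
g^\mu_{(y,j,E,\iota)}(i)=10\lambda_0p_{i,y}
-2\psi_j\left(p_{i,y}-\frac34-F_E\right).
$$
It is affine in $\mu$, so the class $\G$ of all the $g^\mu$ is convex. The
argument of $\psi_j$ lies in $\left[-\frac54,\frac34\right]$, where
$|\psi_j|\leqslant2\lambda_0$. All the scores are thus bounded in absolute value
by $14\lambda_0=112\theta\beta^k\leqslant M$. Write $\rho_\mu$ for the margin
function of $g^\mu$. Three properties follow from the construction.
\begin{itemize}
\item[(P1)] An auxiliary category never has a positive margin, since its score
does not depend on $\iota$.
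\item[(P2)] The largest auxiliary score in the cluster of $y$ is
$g^\mu_y(i)-2\psi(a_{i,y})$. Hence
$\rho_\mu(i,y)\leqslant\psi(a_{i,y})\leqslant\gamma$.
\item[(P3)] If $p_{i,y}\geqslant\frac34$, every score at $i$ outside the cluster
of $y$ is at most $\frac52\lambda_0+4\lambda_0\leqslant g_y^\mu(i)-8\gamma$.
\end{itemize}

\subsection{Margin DS Dimension}

If $\mu$ is the Dirac mass at $h\in H$, then $a_{i,h_i}\geqslant\frac18$ for all
$i$. By (P2) and (P3), $\rho_\mu(i,h_i)=\gamma$. Thus $H\subset H_\gamma(1,\ldots,n)$.
The descriptions that carry a pseudo-cube are distinct, so $\DSd{\gamma}=n$.

\subsection{Margin Natarajan Dimension}

Consider an $\eps$-N-shattered sequence and one of its pairs $(i,y)$, with
competitor $c$ and bias $b$. Put $r=b-\eps$. We call $\mu$ {\em positive} for
this pair if $\rho_\mu(i,y)\geqslant\eps+b=r+\theta+\sigma$, and {\em negative}
if $\rho_\mu(i,c)\geqslant-r$. Measures of both kinds exist. By (P1) and (P2),
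$y$ is a main category and
\begin{equation}
\label{eq:r}
r\leqslant\gamma-\theta-\sigma<k\theta.
\end{equation}
We show that at most one pair has a main competitor and at most one pair has an
auxiliary competitor.

\paragraph{Main competitors}
We use (P2) and $\psi(a)\leqslant\lambda_0a$. A positive measure satisfies
$a_{i,y}>0$, hence $p_{i,y}>\frac34$. If $c$ is main, a negative measure
satisfies $\lambda_0a_{i,c}\geqslant-r>-\gamma$, hence $p_{i,c}>\frac58$. Two
events of probability larger than $\frac12$ intersect. If two pairs had main
competitors, each of the four sign patterns would therefore be realized by an
element of $H$. This is impossible, since $H$ has Natarajan dimension $1$.

If all the biases are zero, then at any scale both conditions of
Definition~\ref{def:N} require a positive margin. They thus involve main
categories with marginals above $\frac34$, and the same argument bounds the
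length of the sequence by $1$. This is the second claim of
Remark~\ref{rem:bias}.

\paragraph{Auxiliary competitors}
Let $c=(v,j,E,\iota)$ and let $\mu$ be negative. Write $a=a_{i,v}$. We compare
the score of $c$ with that of $v$ and with the largest auxiliary score of the
same cluster. This gives
$$
\psi_j(a+F-F_E)\leqslant r+\min\{0,\psi(a)\}
\leqslant r+\lambda_j\min\{0,a\},
$$
where we used $\psi(a)\leqslant\lambda_0a$ and $\lambda_j\leqslant\lambda_0$.
Equivalently,
\begin{equation}
\label{eq:negative}
\lambda_j\left(a_++F-F_E\right)\leqslant r-j\theta.
\end{equation}
The left-hand side is nonnegative, so $r\geqslant j\theta$, and
$j\leqslant k-1$ by \eqref{eq:r}. If $v=y$, then \eqref{eq:negative} gives
$a_{i,y}\leqslant\gamma/\lambda_j$. If $v\neq y$, then $\rho_\mu(i,c)>-\gamma$
and (P3) give $p_{i,y}<\frac34$, so $a_{i,y}<0$. On the other hand, a positive
measure satisfies
$\psi_{j+1}(a_{i,y})\geqslant r+\theta+\sigma\geqslant(j+1)\theta+\sigma$. To
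sum up,
\begin{equation}
\label{eq:states}
\begin{cases}
a_{i,y}\geqslant2\kappa_j&\text{if $\mu$ is positive},\\
a_{i,y}\leqslant\kappa_j/2\;\text{ and }\;F-F_E\leqslant\gamma/\lambda_j
&\text{if $\mu$ is negative}.
\end{cases}
\end{equation}

Suppose that a second pair $(i',y')$ has an auxiliary competitor, with index
$j'$. By symmetry we may assume $j'\geqslant j$. Choose two measures $\mu^+$ and
$\mu^-$ which are both negative for the first pair, and respectively positive
and negative for the second one. Let $\bar\mu$ be their midpoint and
$$
\omega=\tfrac12\left(F(\mu^+)+F(\mu^-)\right)-F(\bar\mu)\geqslant0.
$$
Since $F_E$ is an affine minorant of $F$, \eqref{eq:states} for the first pair
gives $\omega\leqslant\gamma/\lambda_j$.

We now bound $\omega$ from below. For each triple in \eqref{eq:fixed}, let $u^+$
and $u^-$ be the values at $\mu^+$ and $\mu^-$ of the expression inside the
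positive part. Its value at $\bar\mu$ is $\frac12(u^++u^-)+\omega$. At most $nk$
of the latter values are positive and $\eta nk\leqslant\frac12$, so that
$$
F(\bar\mu)\leqslant\eta\sum\left(\frac{u^++u^-}2\right)_++\frac\omega2.
$$
Every term of the sum is at most $\frac12((u^+)_++(u^-)_+)$. For the triple
$(i',y',j')$, \eqref{eq:states} gives $u^+\geqslant\kappa_{j'}$ and
$u^-\leqslant-\kappa_{j'}/2$. Its term is then smaller than this bound by
$\frac12\min\{u^+,-u^-\}\geqslant\kappa_j/4$. Applying \eqref{eq:fixed} at
$\mu^+$ and $\mu^-$, we get $\frac32\omega\geqslant\frac14\eta\kappa_j$. By
\eqref{eq:kappa},
$$
\omega\geqslant\frac{\eta\kappa_j}{6}=\frac{25}{24}\cdot\frac\gamma{\lambda_j}.
$$
This contradicts the upper bound. Hence $\Nd{\eps}\leqslant2$. \qed

\section{Proofs of the Risk Bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}

In each case we have $n$ distinct descriptions and a pseudo-cube $H$ on them,
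since a projection of a pseudo-cube is a pseudo-cube. In the case of
N-shattering, $H=\prod_i\{y_i,c_i\}$. Draw $h$ uniformly from $H$ and label
$x_i$ with $h_i$. Suppose that $x_i$ is absent from the sample. Given the sample
and the other coordinates of $h$, the label $h_i$ is uniform on a set of at
least two categories. Any rule then errs at $x_i$ with probability at least
$\frac12$. By \eqref{eq:pair}, its expected margin at $x_i$ is nonpositive.

For the first claim, give mass $\frac1{m+n}$ to each of $x_2,\ldots,x_n$ and the
remaining mass to $x_1$. Each of $x_2,\ldots,x_n$ is absent from the sample with
probability at least $1/e$, which yields the bound. For the second claim, let
$X$ be uniform. The test point appears in the sample with probability at most
$m/n$, so the expected margin of the rule is at most $Mm/n$. The functions of
$\G$ that realize the patterns have an expected margin of at least $\eps$, on
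average over $h$. \qed

\subsection{Probability of Error}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
For $g\in\G$, let $f_g(x)$ be the category $y$ with
$\rho_g(x,y)\geqslant\gamma$ if there is one, and a new symbol $*_g$, specific
to $g$, otherwise. Then $L(f_g)=L_\gamma(g)$. Consider a pseudo-cube of
dimension at least $2$ in a restriction of $\{f_g:g\in\G\}$. If one of its
vectors had the entry $*_g$, so would its neighbors in another direction. Two
distinct vectors would then be the restriction of $f_g$, which is absurd. The
pseudo-cube is therefore contained in some $H_\gamma(\mathbf x_n)$. By
Theorem~\ref{th:upper}, the class has DS dimension at most $D$. The same
argument for cubes shows that its Natarajan dimension is at most
$\max\{1,\Nd{\gamma}\}$. Apply Lemma~\ref{lem:Pab}, and replace any new symbol
in the output by an arbitrary category.
\end{proof}

In the next two proofs, the {\em full class} on $u$ points is the set of all the
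functions from these points into $[-\gamma,\gamma]^C$. It is convex and its
margin DS dimension at scale $\gamma$ is $u$. Its margin Natarajan dimension is
at most $u$, and it vanishes at the scales above $\gamma$.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows by integrating the first bound of
Theorem~\ref{th:risk} over $\delta$. For the lower bound, let
$\sigma=2\eps-\frac\gamma{k+1}$, which belongs to
$\left(0,\frac\gamma{k+1}\right]$, and
$$
n=\left\lfloor\frac{\sigma}{25(k+1)\gamma}
\left(\frac M{112\gamma}\right)^{\frac1k}\right\rfloor.
$$
If $n\geqslant2$, apply Proposition~\ref{prop:lower} to the class of
Theorem~\ref{th:lower} with $\lfloor d/2\rfloor$ in place of $d$. Otherwise
$M/\gamma$ is bounded in terms of $\gamma/\eps$, and the full class on $d$
points suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polynomial}]
The upper bound follows from Theorem~\ref{th:risk} with the parameters of
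\eqref{eq:log}, for which $k\leqslant\Lambda$. For the lower bound, let $k$ be
the largest nonnegative integer such that
$M\geqslant112\gamma\left(25(k+1)^{p+2}\right)^k$. If there is none, or if
$(k+1)^p<2$, then $\Lambda$ is bounded in terms of $p$ and the full class on
$\lfloor\Gamma\gamma^{-p}\rfloor$ points suffices. Otherwise, by maximality,
$k+1$ is at least $\Lambda/\ln\Lambda$ up to a factor depending on $p$.

Apply Theorem~\ref{th:lower} with $\sigma=\frac\gamma{k+1}$,
$n=\lfloor(k+1)^p\rfloor$ and $d=\lfloor\Gamma\gamma^{-p}/2\rfloor$. We check
the hypothesis on the dimension. For $\eps>\gamma$, it is zero. For
$\sigma\leqslant\eps\leqslant\gamma$, it is at most
$2d\leqslant\Gamma\eps^{-p}$. For $\eps<\sigma$, it is at most the number of
descriptions, $nd\leqslant\Gamma\sigma^{-p}\leqslant\Gamma\eps^{-p}$. Since
$\DSd{\gamma}=nd$, Proposition~\ref{prop:lower} concludes the proof.
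\end{proof}

\subsection{Technical Lemmas for the Characterization}

In this subsection, each example $(x,y)$ has a {\em target}, which is either $y$
or a fixed binary function of $(x,y)$. A {\em strategy of size $n$} receives $n$
descriptions, an index $i$ and the categories at all the indices other than $i$.
It returns a random guess of the target at $i$. Its {\em number of errors} on a
sequence of $n$ examples is the sum over $i$ of its probabilities of error.

The first lemma is due to \citet{AHHM21}. We recall its proof to make the bound
explicit. A class of partial binary functions shatters a set if it realizes all
the binary patterns on it.

\begin{lemma}
\label{lem:disambiguation}
Let $\mathcal F$ be a class of partial binary functions on at most $n$ points
which shatters no set of $d+1$ points. There is a set $\mathcal D$ of total
binary functions, with $\log_2|\mathcal D|\leqslant d\log_2^2(n+1)$, which
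contains an extension of every member of $\mathcal F$.
\end{lemma}

\begin{proof}
Let $s(\cdot)$ count the sets shattered by a class. If $\mathcal F'_0$ and
$\mathcal F'_1$ are the subclasses of $\mathcal F'$ taking the values $0$ and
$1$ at a point, then $s(\mathcal F')\geqslant s(\mathcal F'_0)+s(\mathcal F'_1)$.
Given $f\in\mathcal F$, start from $\mathcal F'=\mathcal F$ and scan the points
in a fixed order. At each point, guess the value $v$ that maximizes
$s(\mathcal F'_v)$, with a fixed rule for ties. If $f$ takes the value $1-v$,
correct the guess and replace $\mathcal F'$ with $\mathcal F'_{1-v}$. Each
correction at least halves $s(\mathcal F')$, which starts at most at $(n+1)^d$
and stays positive. The corrected guesses extend $f$, and they are determined by
the positions of at most $d\log_2(n+1)$ corrections.
\end{proof}

The second lemma serves to learn the confidence. It does not need convexity. Fix
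a classifier $f$ and a threshold $\theta\geqslant\eps$. We say that $g$
{\em decides} the example $(x,y)$ if
$$
\rho_g(x,y)\geqslant
\begin{cases}
\theta&\text{when }y=f(x),\\
2\eps-\theta&\text{when }y\neq f(x).
\end{cases}
$$

\begin{lemma}
\label{lem:confidence}
Suppose that $\Nd{\eps}\leqslant d$, and let the target of $(x,y)$ be
$\mathds 1_{\{y=f(x)\}}$. For every $n$, there is a strategy of size $n$ that
makes at most $4d\log_2^2(n+1)$ errors on every sequence of examples decided by
a common function of $\G$.
\end{lemma}

\begin{proof}
Fix the descriptions and write $f_i=f(x_i)$. Let $H\subset\Y^n$ be the set of
the labelings whose $n$ examples are decided by a common function. By the
minimax theorem, it suffices to bound the Bayes number of errors when $h$ is
drawn from an arbitrary distribution on $H$.

Let $S$ be a uniformly random subset of $\iv1n$, independent of $h$. Given $S$
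and $h|_S$, let $h'$ be a conditionally independent copy of $h$. Let
$O=\{i:h_i\neq f_i,\;h'_i=f_i\}$. Denote by $e_i$ the Bayes probability of error
at $i$, given all the other coordinates. For a fixed set $S$ not containing $i$,
let $\pi$ be the conditional probability of $h_i=f_i$ given $h|_S$. Observing
fewer coordinates cannot decrease the Bayes error, so that
$$
e_i\leqslant\E\min\{\pi,1-\pi\}\leqslant2\,\E\left[\pi(1-\pi)\right]
=2\,\mathbb P(i\in O\mid S).
$$
Since $i\notin S$ with probability $\frac12$, we get
$\sum_ie_i\leqslant4\,\E|O|$.

Now condition on $h$ and let $I=\{i:h_i\neq f_i\}$. To each $u\in H$, associate
the partial function on $I$ equal to $1$ where $u_i=f_i$ and to $0$ where
$u_i=h_i$. If these functions shatter $J$, then the pairs $(x_i,f_i)$, $i\in J$,
are $\eps$-N-shattered, with competitors $h_i$ and biases $\theta-\eps$. Hence
$|J|\leqslant d$. Let $\mathcal D$ be given by Lemma~\ref{lem:disambiguation},
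and identify its members with subsets of $I$. The extension associated with $h'$
contains $O$ and is disjoint from $S$. As $S$ is still uniform,
$$
\E\left[2^{|O|}\mid h\right]\leqslant\sum_{W\in\mathcal D}2^{|W|}\,
\mathbb P(W\cap S=\emptyset)=|\mathcal D|.
$$
By Jensen's inequality, $\E|O|\leqslant d\log_2^2(n+1)$.
\end{proof}

The third lemma is the usual passage from weak learning to sample compression
\citep{MorYeh16,DMY16}. Given a strategy of size $n$ and a sequence $u$ of $n-1$
examples, define a random guess at $x$ by inserting $x$ into $u$ at a uniformly
random position and running the strategy. The {\em vote} of several sequences
returns at $x$ the value with the largest average probability, with a fixed rule
for ties.

\begin{lemma}
\label{lem:boost}
Let $Z$ be a nonempty set of at most $m$ examples. Suppose that a strategy of
size $n$ makes at most $n/3$ errors on every sequence of $Z^n$. There are
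$T=\lceil18\ln(2m)\rceil$ sequences in $Z^{n-1}$ whose vote returns the target
of every example of $Z$.
\end{lemma}

\begin{proof}
Let $e(u,z)$ be the probability that the guess defined by $u$ is wrong on $z$.
If $z$ and the entries of $u$ are drawn independently from any distribution on
$Z$, then $\E\,e(u,z)\leqslant\frac13$. By the minimax theorem, some
distribution on $Z^{n-1}$ satisfies $\E_u\,e(u,z)\leqslant\frac13$ for every
$z\in Z$. Draw $T$ sequences from it. By Hoeffding's inequality, the average of
$e(u,z)$ reaches $\frac12$ for some $z$ with probability at most
$me^{-T/18}<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:agnostic}}

Fix a sample of size $m$ and $g\in\G$. We first construct a function $\hat g$,
described by few examples of the sample, such that
\begin{equation}
\label{eq:match}
\rho_{\hat g}(x,y)\geqslant\rho_g(x,y)-3\eps
\quad\text{for every example $(x,y)$ of the sample.}
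\end{equation}

\paragraph{The category}
Apply Lemma~\ref{lem:potential} with $\gamma=3\eps$, $k=1$ and
$\alpha=\frac16$. Consider the strategy that selects, in
$H_{3\eps}(\mathbf x_n)$, a labeling of smallest potential among those that
agree with the observed categories. On any sequence labeled by an element of
$H_{3\eps}(\mathbf x_n)$, it makes at most $\frac n6+4032\frac M\eps d$ errors.
This is at most $n/3$ for $n=n_1=\lceil24192Md/\eps\rceil$. Apply
Lemma~\ref{lem:boost} to the examples of the sample with
$\rho_g(x,y)\geqslant3\eps$. We obtain a classifier $f$, described by
$T(n_1-1)$ examples, which is correct on all of them. If there is no such
example, $f$ is a fixed constant.

\paragraph{The confidence}
Let $n_2$ be the smallest positive integer with
$12d\log_2^2(n_2+1)\leqslant n_2$. It satisfies $n_2\leqslant Kd\ln^2(2d)$. Let
$\Theta=\{\eps,2\eps,\ldots,\lfloor M/\eps\rfloor\eps\}$. For each
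$\theta\in\Theta$, apply Lemmas~\ref{lem:confidence} and~\ref{lem:boost} to the
examples of the sample that $g$ decides for $f$ and $\theta$. We obtain a binary
function $v_\theta$, described by $f$ and $T(n_2-1)$ examples, such that
$v_\theta(x)=\mathds 1_{\{y=f(x)\}}$ on all the decided examples. If there is no
such example, $v_\theta=0$.

Let $s(x)$ be the largest $\theta\in\Theta$ with $v_\theta(x)=1$, or $0$ if
there is none. Let $\hat g(x)$ give the score $s(x)$ to $f(x)$ and $-s(x)$ to
the other categories. Its margin is $s(x)$ for $y=f(x)$ and $-s(x)$ otherwise.
To check \eqref{eq:match}, take an example of the sample and put
$r=\rho_g(x,y)$.
\begin{itemize}
\item If $y=f(x)$, the example is decided for every $\theta\leqslant r$ in
$\Theta$. Thus $s(x)\geqslant r-\eps$.
\item If $y\neq f(x)$ and $s(x)=0$, then $r<3\eps$ by construction of $f$.
\item If $y\neq f(x)$ and $s(x)=\theta>0$, then $v_\theta$ is wrong on the
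example, which is therefore not decided for $\theta$. Thus
$-s(x)>r-2\eps$.
\end{itemize}

\paragraph{Generalization}
We conclude with the argument of \citet{LitWar86}. The strategies depend on $\G$
and $f$, but not otherwise on $g$ or on the sample. Hence $\hat g$ is computed
by a fixed map from the examples designated by a list $J\in\iv0m^q$, where $0$
marks an unused position and
$$
q=T(n_1-1)+|\Theta|\,T(n_2-1)\leqslant K\frac M\eps\,d\ln^2(2d)\ln m.
$$
Extend this map arbitrarily to all lists, and denote its output by $\hat g_J$.
Let $L_{\phi,m}$ be the empirical risk. The values of $\phi$ lie in an interval
of length $2M$. For a fixed $J$, the examples outside $J$ are independent of
$\hat g_J$. By Hoeffding's lemma,
$m(L_\phi(\hat g_J)-L_{\phi,m}(\hat g_J))$ is at most $2Mq$ plus a centered
sub-Gaussian variable with variance proxy $mM^2$. Therefore
$$
\E\max_J\left(L_\phi(\hat g_J)-L_{\phi,m}(\hat g_J)\right)
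\leqslant\frac{2Mq}m+M\sqrt{\frac{2q\ln(m+1)}m}.
$$
The learning rule chooses $g\in\G$ that minimizes $L_{\phi,m}$ to within $M/m$
and returns the corresponding $\hat g$. By \eqref{eq:match},
$L_{\phi,m}(\hat g)\leqslant L_{\phi,m}(g)+3\eps$. Since
$\E\inf_{\G}L_{\phi,m}\leqslant\inf_{\G}L_\phi$,
$$
\mathcal E_m(\G,\phi)\leqslant3\eps+\frac{M(2q+1)}m
+M\sqrt{\frac{2q\ln(m+1)}m}.
$$
This implies the theorem when $q\leqslant m$. When $q>m$, it follows from the
trivial bound $\mathcal E_m(\G,\phi)\leqslant2M$. \qed

\end{document}
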